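\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Randomized Manifold Function Encoder: Optimal Rates in the Intrinsic Dimension and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Manifold Function Encoder (MFE) of Hu, Jin and Zhang describes a $k$-dimensional manifold in $[0,1]^d$ and a function on it by $N$ integrals against fixed basis functions. With Legendre polynomials, their reconstruction error in $(C^r)'$ is $\mathcal{O}(N^{-(r-s)/d})$ for $d/2<s<r$. We show that a single sequence of basis functions, drawn once from Gaussian fields and decoded nonlinearly, gives the error $\mathcal{O}(N^{-(r+\min\{\alpha,\beta-1\})/k})$ for piecewise $C^\alpha$ functions on piecewise $C^\beta$ manifolds, throughout this range of $r$. The manifolds may have boundaries, corners and crossings. The same sequence gives $\mathcal{O}(\exp(-cN^{1/k}))$ for piecewise analytic data, and $\mathcal{O}(N^{-(r+\alpha)/d}+N^{-(r+\beta)/(d-1)})$ for functions on varying full-dimensional domains. We prove that no weakly continuous encoder, linear or not, improves on any of these rates. We also derive error bounds for operator learning and for recovering the manifold in Hausdorff distance.
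\end{abstract}

\section{Introduction}

Operator learning replaces the repeated solution of a partial differential equation by the evaluation of a trained network \cite{lu}. When the domain, an interface or a loaded surface changes between instances, the input consists of a manifold together with a function on it. This pair must be turned into a vector before a network can read it. One may pull it back to a reference domain \cite{geofno}, which fixes the topology. One may instead represent it in a surrounding box, which allows any topology but tends to produce long vectors. We ask how short these vectors can be.

A simple representation in the box is by moments. The Manifold Function Encoder (MFE) of Hu, Jin and Zhang \cite{hjz} regards the pair as two measures on $[0,1]^d$ and records their integrals against basis functions. For the Legendre basis and a code of length $N$, their main theorem gives the error $\mathcal{O}(N^{-(r-s)/d})$ in $(C^r)'$, where $d/2<s<r$. Jackson's theorem removes the loss $s$ and gives $N^{-r/d}$; for $r=1$, estimates of this kind are developed in \cite{catala,musco}. These exponents involve neither the dimension of the manifold nor the smoothness of the data, and they grow only when the norm is weakened. The later Interface Autoencoder of Zhu and Jin \cite{zhujin} recovers hypersurfaces in Hausdorff distance, with an error bound of order $N^{-1/d}$ up to logarithms. Cohen, Mula and Somacal \cite{cms} recover smooth interfaces to high order from cell averages, but their measurements still fill an ambient grid.

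A second line of work exploits low complexity. Compressed sensing recovers signals at the rate of their sparse or tree-sparse approximations \cite{baraniuk,donoho}, and Indyk and Price \cite{indykprice} give linear sketches that compete with atomic approximation in earth mover distance. Approximation by atoms does not profit from higher smoothness of the geometry. Surflet coders \cite{surflets} do, and the stable encoders of \cite{cdpw} attain entropy rates in Hilbert spaces, but both are nonlinear and so are not MFEs. Random moments of measures and their relation to kernel and Wasserstein distances are studied in \cite{gribonval,vayer}. In statistics, Tang and Yang \cite{tangyang} and St\'ephanovitch \cite{steph} obtain rates in dual H\"older norms that reflect the intrinsic dimension and the smoothness of a closed manifold and its density. Their data are independent samples rather than prescribed linear functionals.

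Here we keep the form of the MFE and change only its basis and its decoder. The resulting encoder knows neither the dimension nor the smoothness of its input. Yet it describes a function on an \emph{unknown} piecewise smooth manifold at the best rate possible for a function on a \emph{known} flat cube. For example, take a $C^3$ function on a $C^4$ surface patch in $\R^3$, and $r=2$. The exponent of $N^{-1}$ is below $1/6$ in \cite{hjz}, equals $2/3$ by Jackson's theorem, and equals $5/2$ here.

The probabilistic tool is the classical principle that a Gaussian map nearly separates a subset of a Hilbert space with small entropy \cite{mpt,pt}. The work lies in two other steps. We bound the entropy of piecewise smooth manifold functions in negative Sobolev norms, with no logarithmic loss and no separation between pieces. We then pass to the non-Hilbertian norm of $(C^r)'$ without loss, by using different Sobolev orders at coarse and fine scales.

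\textbf{Contributions.} (i) We construct one MFE that attains the rates stated in the abstract simultaneously, together with $N^{-r/k}$ for $L^2$ functions on Lipschitz manifolds and $N^{-r/d}$ on arbitrary bounded sets (Theorem \ref{thm:main}). (ii) We prove matching lower bounds for all weakly continuous encoders (Theorem \ref{thm:lower}). (iii) We show that for $k<d$ neither the Legendre basis nor a linear decoder can achieve all these rates (Corollary \ref{cor:barrier}). (iv) We deduce a quantitative approximation theorem for operator learning and nearly optimal recovery of closed manifolds in Hausdorff distance (Theorems \ref{thm:operator} and \ref{thm:hausdorff}).

Section \ref{sec:setup} introduces the classes of manifold functions. Section \ref{sec:mfe} defines the encoder and proves the upper and lower bounds. Section \ref{sec:operator} treats operator learning, Section \ref{sec:further} treats geometric recovery and polynomial bases, and Section \ref{sec:conclusions} records what remains open.

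\section{Problem Setup}\label{sec:setup}

Let $d\geq2$, $1\leq k\leq d$, $V:=[0,1]^d$ and $Q_k:=[0,1]^k$. Following \cite{hjz}, let $\mathcal{M}_k$ consist of the finite unions of compact $k$-dimensional Lipschitz manifolds in $V$ whose pairwise intersections are empty or manifolds of lower dimension. A Lipschitz manifold is understood to be locally bi-Lipschitz equivalent to a relatively open subset of a closed half-space. Set
\begin{equation}
X_k:=\{(M,f_M):M\in\mathcal{M}_k,\ f_M\in L^2(M)\}.
\end{equation}
Both entries are identified with signed measures on $V$ through
\begin{equation}
\langle M,\phi\rangle:=\int_M\phi\,d\HH^k,\qquad \langle f_M,\phi\rangle:=\int_Mf_M\phi\,d\HH^k.
\end{equation}
We write $\norm{\cdot}$ for the norm of $(C(V))'$, which defines the metric of $X_k$ in \cite{hjz}, and $\norm{\cdot}_{-r}$ for the norm of $(C^r(V))'$. For noninteger $r$, $C^r$ is the H\"older space. The norm of a pair is the sum of the two norms.

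For $b>0$, let $\Lambda^b$ be the space of functions whose derivatives up to order $q=\lceil b\rceil-1$ are bounded and whose derivatives of order $q$ are H\"older continuous with exponent $b-q$. Thus $C^b\subset\Lambda^b$, and $\Lambda^1$ is the Lipschitz space.

Let $L\geq2$ be an integer. A \emph{chart} is a map $g:Q_k\to V$ with
\begin{equation}
L^{-1}|x-y|\leq|g(x)-g(y)|\leq L|x-y|.
\end{equation}
A chart and a weight $w$ on $Q_k$ define the measure $\langle g_\#w,\phi\rangle:=\int_{Q_k}\phi(g(x))w(x)\,dx$.

\begin{definition}[regularity classes]\label{def:classes}
Let $\BB(L):=\{\mu\in(C(V))':\norm{\mu}\leq L\}$. Let $\PP_k^a(L)$ be the set of sums $\sum_{i=1}^L(g_i)_\#w_i$, with charts $g_i$ on $Q_k$, such that
\begin{itemize}
\item $\norm{w_i}_{L^2}\leq L$, if $a=0$;
\item $\norm{g_i}_{\Lambda^{a+1}}\leq L$ and $\norm{w_i}_{\Lambda^a}\leq L$, if $0<a<\infty$;
\item $g_i$ and $w_i$ have holomorphic extensions, bounded by $L$, to the $1/L$-neighborhood of $Q_k$ in $\mathbb{C}^k$, if $a=\omega$.
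\end{itemize}
For $\alpha>0$ and $\beta\geq1$, let $\DD^{\alpha,\beta}(L)$ be the set of measures with Lebesgue density $\sum_{i=1}^LF_i\mathbf{1}_{g_i(Q_d)}$. Here $\norm{F_i}_{\Lambda^\alpha(V)}\leq L$, and $g_i$ is a chart on $Q_d$ whose restriction to each facet has $\Lambda^\beta$ norm at most $L$. For any of these classes $\CC$, put
\begin{equation}
X_k[\CC]:=\{(M,f_M)\in X_k:M\in\CC,\ f_M\in\CC\}.
\end{equation}
\end{definition}

Every compact subset of $X_k$ lies in some $X_k[\BB(L)]$. Every element of $X_k$ lies in some $X_k[\PP_k^0(L)]$: cover $M$ by finitely many chart images, assign each overlap to one of them, and use the area formula.

Suppose next that $M$ is a finite union of images of $\Lambda^\beta$ charts with $\HH^k$-null overlaps, and that each $f_M\circ g_i$ is in $\Lambda^\alpha$. The Jacobians cost one derivative, so $(M,f_M)\in X_k[\PP_k^a(L)]$ for some $L$, with
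\begin{equation}
a=\min\{\alpha,\beta-1\}.
\end{equation}
The pieces may meet at corners, cross, or pass arbitrarily close to each other. Finally, $X_d[\DD^{\alpha,\beta}(L)]$ describes piecewise smooth functions on domains with piecewise smooth boundaries.

Constants in $\lesssim$ and $\asymp$ may depend on $d$, the class and the exponents of the norms. They never depend on the code length, on a scale parameter or on the member of the class.

\section{Randomized Manifold Function Encoder}\label{sec:mfe}

For $\sigma>d/2$, the \emph{Gaussian field of order $\sigma$} is the centered Gaussian process on $V$ with the Mat\'ern covariance $\int_{\R^d}e^{i\xi\cdot(x-y)}(1+|\xi|^2)^{-\sigma}d\xi$. By Kolmogorov's criterion we may take its paths to be continuous. For such a field $\phi$ and a signed measure $\nu$ on $V$, the variable $\langle\nu,\phi\rangle$ is centered Gaussian with variance
\begin{equation}\label{eq:variance}
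\norm{\nu}_{H^{-\sigma}}^2:=\int_{\R^d}|\hat\nu(\xi)|^2(1+|\xi|^2)^{-\sigma}d\xi\lesssim\norm{\nu}^2.
\end{equation}

\begin{definition}[randomized MFE]
Enumerate the rational numbers larger than $d/2$ as $\sigma_1,\sigma_2,\dots$. Let $\phi_1,\phi_2,\dots$ be independent Gaussian fields, where $\phi_m$ has order $\sigma_l$ if $m$ is an odd multiple of $2^{l-1}$. With $N:=2n$, define
\begin{equation}
\Phi_n:X_k\to\R^N,\qquad\Phi_n(M,f_M):=\big((\langle M,\phi_m\rangle)_{m=1}^n,(\langle f_M,\phi_m\rangle)_{m=1}^n\big).
\end{equation}
\end{definition}

This is the encoder of \cite{hjz} with $\phi_{n,m}=\phi_m$ and $\kappa(n)=n$. The fields are drawn once and then kept fixed.

To decode on a nonempty bounded set $K\subset X_k$, choose $v_1,\dots,v_p\in K$ such that every point of the bounded set $\Phi_n(K)$ is within $e^{-n}/2$ of some $\Phi_n(v_i)$ in the maximum norm. Put
\begin{equation}\label{eq:decoder}
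\tau_i(y):=\big(e^{-n}-|y-\Phi_n(v_i)|_\infty\big)_+,\quad
\lambda_i:=\frac{\tau_i}{\max\{e^{-n}/2,\sum_j\tau_j\}},\quad
\Psi_n^K(y):=\sum_{i=1}^p\lambda_i(y)v_i.
\end{equation}
The map $\Psi_n^K$ is continuous and does not depend on $r$. For $v\in K$, the reconstruction $P_n^K(v):=\Psi_n^K(\Phi_n(v))$ is a convex combination of elements of $K$ whose codes are within $e^{-n}$ of $\Phi_n(v)$. It therefore suffices to show that members of a class with close codes are close.

\subsection{Convergence Theory}

\begin{definition}[entropy bound]
A nonincreasing function $\varepsilon(t)\to0$ is a \emph{$\sigma$-entropy bound} for a set $\CC$ of measures if, for every $t\geq1$, $\CC$ is a union of at most $e^t$ sets of $H^{-\sigma}$-diameter at most $\varepsilon(t)$.
\end{definition}

The first property is a version of the principle from \cite{mpt,pt} mentioned above. We allow nets with many more than $e^m$ points and pay with a small-ball estimate, in the spirit of \cite{hunt}. This freedom is needed for analytic data.

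\begin{property}\label{prop:gauss}
Let $\CC$ be bounded in $(C(V))'$ and have the $\sigma$-entropy bound $\varepsilon$. Let $\varphi_1,\dots,\varphi_m$ be independent Gaussian fields of order $\sigma$, and set $G(\nu):=(\frac1m\sum_i\langle\nu,\varphi_i\rangle^2)^{1/2}$. If $t\geq m$, then with probability at least $1-3e^{-t}$, all $\mu,\mu'\in\CC$ satisfy
\begin{equation}\label{eq:gauss}
\norm{\mu-\mu'}_{H^{-\sigma}}\leq20e^{5t/m}\big(G(\mu-\mu')+\Sigma(t)\big),\qquad\Sigma(t):=\sum_{l\geq0}2^{l/2}\varepsilon(2^lt).
\end{equation}
\end{property}

\begin{proof}
For fixed $\nu\neq0$, \eqref{eq:variance} shows that $mG(\nu)^2/\norm{\nu}_{H^{-\sigma}}^2$ has the $\chi_m^2$ distribution. Chernoff's inequality gives
\begin{equation}
\mathbb{P}(\chi_m^2\leq u^2m)\leq(\sqrt e\,u)^m\quad(0<u\leq1),\qquad\mathbb{P}(\chi_m^2\geq x)\leq2^{m/2}e^{-x/4}.
\end{equation}
For $l\geq0$, choose $Z_l\subset\CC$ with $|Z_l|\leq e^{2^lt}$ and a map $\pi_l:\CC\to Z_l$ with $\norm{\mu-\pi_l\mu}_{H^{-\sigma}}\leq\varepsilon(2^lt)$. Take $u=e^{-4t/m}$ and $x=20\cdot2^lt$. By a union bound,
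\begin{equation}
\begin{cases}
G(z-z')\geq e^{-4t/m}\norm{z-z'}_{H^{-\sigma}},&z,z'\in Z_0,\\
G(z-z')\leq(20\cdot2^lt/m)^{1/2}\norm{z-z'}_{H^{-\sigma}},&z\in Z_l,\ z'\in Z_{l+1},\ l\geq0,
\end{cases}
\end{equation}
outside an event of probability at most $e^{-t}+\sum_le^{-2^lt}\leq3e^{-t}$.

The measures $\pi_l\mu$ are bounded and converge to $\mu$ in $H^{-\sigma}$, hence also weak-$*$. As the fields are continuous, $G(\mu-\pi_l\mu)\to0$. Summing the second inequality over $l$ yields
\begin{equation}
G(\mu-\pi_0\mu)\leq9(t/m)^{1/2}\Sigma(t).
\end{equation}
The first inequality, applied to $\pi_0\mu$ and $\pi_0\mu'$, now gives
\begin{equation}
\norm{\mu-\mu'}_{H^{-\sigma}}\leq2\varepsilon(t)+e^{4t/m}\big(G(\mu-\mu')+18(t/m)^{1/2}\Sigma(t)\big),
\end{equation}
which implies \eqref{eq:gauss}.
\end{proof}

We use wavelets for the analysis only. In each argument, fix tensor product Daubechies wavelets on $\R^d$ whose regularity and number of vanishing moments exceed all exponents involved. Let $\mathcal{W}_j$ be the set of wavelets $\psi^e(2^j\cdot-z)$ of level $j\geq0$, with the scaling functions included in $\mathcal{W}_0$. These functions are uniformly bounded and have Lipschitz constants $\lesssim2^j$. They vanish outside cubes of side $\asymp2^{-j}$, which we call their supports and which have bounded overlap on each level.

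Put $T_j\nu:=(\langle\nu,\psi\rangle)_{\psi\in\mathcal{W}_j}$. The wavelet characterization of Sobolev spaces \cite{meyer} reads, for any $k$,
\begin{equation}\label{eq:sobolev}
\norm{\nu}_{H^{-\sigma}}^2\asymp\sum_{j\geq0}2^{-2j\rho}\big(2^{jk/2}|T_j\nu|_2\big)^2,\qquad\rho:=\sigma-\frac{d-k}{2}.
\end{equation}
A function in the unit ball of $C^r(V)$ has a compactly supported extension with bounded $\Lambda^r$ norm. Its wavelet series converges uniformly and has coefficients $\lesssim2^{-jr}$ on level $j$ \cite{meyer}. Together with the bounded overlap, this gives
\begin{equation}\label{eq:dual}
\norm{\nu}_{-r}\lesssim\sum_{j\geq0}2^{-jr}|T_j\nu|_1,\qquad|T_j\nu|_1\lesssim\norm{\nu}.
\end{equation}

\begin{property}\label{prop:cover}
Let $\gamma\in\{0,1\}$, $\rho=\sigma-\frac{d-k}2>\gamma$, $h=2^{-J}$ with an integer $J\geq0$, and $B>0$. Suppose that a set $\mathcal{U}$ of measures on $V$ satisfies:
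\begin{itemize}
\item[(a)] for each $j<J$, the vectors $T_j\nu$, $\nu\in\mathcal{U}$, lie in one subspace of dimension $\lesssim2^{jk}$;
\item[(b)] $2^{jk/2}|T_j\nu|_2\leq B\max\{1,2^jh\}^\gamma$ for all $j\geq0$ and $\nu\in\mathcal{U}$.
\end{itemize}
Then $\mathcal{U}$ is a union of $\exp(\mathcal{O}(h^{-k}))$ sets of $H^{-\sigma}$-diameter $\lesssim Bh^\rho$.
\end{property}

\begin{proof}
Let $j=J-i$ with $1\leq i\leq J$. The vectors $2^{jk/2}T_j\nu$ lie in a Euclidean ball of radius $B$ and dimension $D_j\lesssim2^{jk}$. Cover this ball by at most $(3\cdot2^{i(\rho+1)})^{D_j}$ balls of radius $B2^{-i(\rho+1)}$. Group the elements of $\mathcal{U}$ by the small ball they occupy on each of these levels. The logarithm of the number of groups is $\lesssim\sum_{i\geq1}i2^{(J-i)k}\lesssim h^{-k}$. By \eqref{eq:sobolev}, and by (b) on the levels $j\geq J$, the squared diameter of a group is at most a constant times
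\begin{equation}
B^2h^{2\rho}\Big(\sum_{i\geq1}2^{-2i}+\sum_{i\geq0}2^{-2i(\rho-\gamma)}\Big)\lesssim B^2h^{2\rho}.
\end{equation}
This proves the claim.
\end{proof}

We can now estimate the entropy of the classes. Approximating the charts and weights alone gives only the accuracy $h^a$. However, it also locates the support of the remaining error, and Property \ref{prop:cover} then gains a further factor $h^\rho$ at a comparable cost.

\begin{property}\label{prop:entropy}
Let $\sigma>d/2$ and $\rho=\sigma-\frac{d-k}2$. For suitable $C,c_0>0$, the following are $\sigma$-entropy bounds:
\begin{equation}
\varepsilon(t)=
\begin{cases}
Ct^{-\sigma/d}&\text{for }\BB(L),\\
Ct^{-(\rho+a)/k}&\text{for }\PP_k^a(L),\ 0\leq a<\infty,\text{ if }\rho>1,\\
C\exp(-c_0t^{1/(k+1)})&\text{for }\PP_k^\omega(L),\text{ if }\sigma>\frac d2+1,\\
C\big(t^{-(\sigma+\alpha)/d}+t^{-(\sigma-1/2+\beta)/(d-1)}\big)&\text{for }\DD^{\alpha,\beta}(L).
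\end{cases}
\end{equation}
\end{property}

\begin{proof}
All classes are bounded in $H^{-\sigma}$, so it suffices to find coverings by $e^{\mathcal{O}(t)}$ sets for large $t$. We use two theorems of Kolmogorov and Tikhomirov \cite{kt}. First, for $0<h\leq1$, a bounded subset of $\Lambda^b(Q_k)$ is a union of $\exp(\mathcal{O}(h^{-k}))$ sets of uniform diameter at most $h^b$. Second, for $0<\delta\leq1/2$, a bounded set of holomorphic functions on a fixed neighborhood of $Q_k$ is a union of $\exp(\mathcal{O}(\log^{k+1}(1/\delta)))$ sets of uniform diameter at most $\delta$ on $Q_k$.

1. \emph{The class $\BB(L)$.} Let $U$ be an open ball containing $V$. The class is bounded in the Besov space $B^0_{1,\infty}(U)$. For $\sigma>d/2$, the $t$-th dyadic entropy number of the embedding $B^0_{1,\infty}(U)\to B^{-\sigma}_{2,2}(U)$ has order $t^{-\sigma/d}$ \cite[Section 3.3]{et}. For measures supported in $V$, the latter norm is equivalent to that of $H^{-\sigma}$.

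2. \emph{The class $\PP_k^a(L)$ with finite $a$.} Let $h=2^{-J}\asymp t^{-1/k}$. Split the admissible tuples $(g_i,w_i)_{i=1}^L$ into $\exp(\mathcal{O}(h^{-k}))$ cells within which
\begin{equation}
\norm{g_i-g_i'}_{L^\infty}\leq h^{a+1},\qquad\norm{w_i-w_i'}_{L^2}\leq2Lh^a.
\end{equation}
For $a=0$ the charts are bounded in $\Lambda^1$, and the second condition is automatic. Fix a primed tuple in a cell, with measure $\mu'$. Let $\mathcal{U}$ be the set of differences $\mu-\mu'$, where $\mu$ comes from the same cell.

All these differences are supported within distance $h$ of $\bigcup_ig_i'(Q_k)$. For $j<J$, this neighborhood meets $\lesssim2^{jk}$ supports of level $j$. This is condition (a) of Property \ref{prop:cover}.

For (b), consider one summand and drop the index $i$. For $\psi\in\mathcal{W}_j$, let $S_\psi$ be the set of $x\in Q_k$ such that $g(x)$ or $g'(x)$ lies in the support of $\psi$. These sets have bounded overlap, and $|S_\psi|\lesssim2^{-jk}$ by the lower Lipschitz bound. Moreover,
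\begin{equation}
|\langle g_\#w-g'_\#w',\psi\rangle|\lesssim\int_{S_\psi}\big(|w-w'|+2^jh^{a+1}|w'|\big)dx.
\end{equation}
Applying the Cauchy--Schwarz inequality and summing the squares, we get
\begin{equation}
2^{jk/2}|T_j(g_\#w-g'_\#w')|_2\lesssim\norm{w-w'}_{L^2}+2^jh^{a+1}\norm{w'}_{L^2}\lesssim h^a\max\{1,2^jh\}.
\end{equation}
Property \ref{prop:cover} with $\gamma=1$ splits each cell into $\exp(\mathcal{O}(h^{-k}))$ sets of diameter $\lesssim h^{a+\rho}$, as required.

3. \emph{The class $\PP_k^\omega(L)$.} For $\sigma>d/2+1$, \eqref{eq:variance} shows that the unit point mass at $x$ is a bounded Lipschitz function of $x$ with values in $H^{-\sigma}$. Hence
\begin{equation}
\norm{g_\#w-g'_\#w'}_{H^{-\sigma}}\lesssim\norm{g-g'}_{L^\infty}+\norm{w-w'}_{L^\infty}.
\end{equation}
Apply the second theorem of \cite{kt} with $\delta=\exp(-t^{1/(k+1)})$.

4. \emph{The class $\DD^{\alpha,\beta}(L)$.} Coverings of the $L$ summands combine to a covering of the sum. So consider one summand $F\mathbf{1}_\Omega$ with $\Omega=g(Q_d)$. Choose dyadic numbers $h_1\asymp t^{-1/d}$ and $h_2\asymp t^{-1/(d-1)}$, and put $\delta:=h_2^\beta\leq h_2$. Split the pairs $(F,g)$ into $e^{\mathcal{O}(t)}$ cells within which $|F-F'|\leq h_1^\alpha$ on $V$ and $|g-g'|\leq\delta$ on $\partial Q_d$. Fix a primed pair in a cell and write
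\begin{equation}
F\mathbf{1}_\Omega-F'\mathbf{1}_{\Omega'}=(F-F')\mathbf{1}_{\Omega'}+F(\mathbf{1}_\Omega-\mathbf{1}_{\Omega'})=:\nu_1+\nu_2.
\end{equation}
The measures $\nu_1$ satisfy the hypotheses of Property \ref{prop:cover} with $k=d$, $\gamma=0$, $h=h_1$ and $B\lesssim h_1^\alpha$.

Let $E_\delta$ be the closed $\delta$-neighborhood of $g'(\partial Q_d)$. If $y\notin E_\delta$, the linear homotopy between $g$ and $g'$ avoids $y$ on $\partial Q_d$, so both maps have the same Brouwer degree at $y$. An injective continuous map has degree $\pm1$ on the image of the interior and degree $0$ off its image. Hence $\nu_2$ is supported in $E_\delta$.

Every ball of radius $s$ meets $E_\delta$ in volume $\lesssim\delta s^{d-1}$. This is clear for $s\leq\delta$. For $s>\delta$, the relevant part of $\partial Q_d$ has diameter $\lesssim s$, so it is covered by $\lesssim(s/\delta)^{d-1}$ sets of diameter $\delta$. It follows that
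\begin{equation}
|T_j\nu_2|_2^2\leq|T_j\nu_2|_\infty|T_j\nu_2|_1\lesssim\delta2^{-j(d-1)}\cdot\delta.
\end{equation}
Also, $E_\delta$ meets $\lesssim2^{j(d-1)}$ supports of level $j$ when $2^{-j}>h_2$. Thus Property \ref{prop:cover} applies to the measures $\nu_2$ with $k=d-1$, $\gamma=0$, $h=h_2$ and $B\lesssim\delta$. The two coverings together split each cell into $e^{\mathcal{O}(t)}$ sets of diameter $\lesssim h_1^{\sigma+\alpha}+h_2^{\sigma-1/2+\beta}$.
\end{proof}

\begin{theorem}[convergence rate of the randomized MFE]\label{thm:main}
With probability one, the functions $\phi_m$ are linearly independent, their span is dense in $C(V)$, and the following holds simultaneously for all $k$, all $L$, all rational $a>0$, $\alpha>0$, $\beta\geq1$, and all real $r$ in the ranges below.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clll}
&Class $\CC$&Rate $R(N)$&Range of $r$\\\hline
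(i)&$\BB(L)$&$N^{-r/d}$&$r>0$\\
(ii)&$\PP_k^0(L)$&$N^{-r/k}$&$r>0$\\
(iii)&$\PP_k^a(L)$&$N^{-(r+a)/k}$&$r>\max\{1,k/2\}$\\
(iv)&$\PP_k^\omega(L)$&$\exp(-cN^{1/k})$&$r>0$\\
(v)&$\DD^{\alpha,\beta}(L)$, $k=d$&$N^{-(r+\alpha)/d}+N^{-(r+\beta)/(d-1)}$&$r>(d-1)/2$
\end{tabular}
\end{center}
For all $n\geq1$, $N=2n$ and $\mu,\mu'\in\CC$,
\begin{equation}\label{eq:twopoint}
\max_{m\leq n}|\langle\mu-\mu',\phi_m\rangle|\leq2e^{-n}\quad\Longrightarrow\quad\norm{\mu-\mu'}_{-r}\leq CR(N).
\end{equation}
Consequently, for every nonempty $K\subset X_k[\CC]$,
\begin{equation}\label{eq:main}
\sup_{v\in K}\norm{P_n^K(v)-v}_{(C^r(V))'\times(C^r(V))'}\leq2CR(N).
\end{equation}
The constants $C,c>0$ depend only on $d$, $\CC$, $r$ and the realization of the fields.
\end{theorem}

\begin{proof}
The first step gives Sobolev estimates, and the remaining steps convert them.

1. Fix a class $\CC$ and a rational $\sigma=\sigma_l$ for which Property \ref{prop:entropy} provides a bound $\varepsilon_\sigma$. For each large $m$, apply Property \ref{prop:gauss} to the first $m$ fields of order $\sigma$. Take $t=m$, except in case (iv). In that case take $t=bm^{1+1/k}$, where $b>0$ is so small that
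\begin{equation}
10b\leq\min\{1,c_0b^{1/(k+1)}\}.
\end{equation}
The failure probabilities are summable in $m$, and there are countably many pairs $(\CC,\sigma)$. By the Borel--Cantelli lemma, almost surely each pair satisfies \eqref{eq:gauss} for all sufficiently large $m$. Fix such a realization. From now on, constants may depend on it.

Let $\nu=\mu-\mu'$ satisfy the hypothesis of \eqref{eq:twopoint}. At least $m=\lfloor n/2^l\rfloor$ of the first $n$ fields have order $\sigma$, and $G(\nu)\leq2e^{-n}$ for these. Since $\sigma>d/2$ is equivalent to $\rho>k/2$, every power law in Property \ref{prop:entropy} decays faster than $t^{-1/2}$. Outside case (iv) we therefore have $\Sigma(m)\lesssim\varepsilon_\sigma(m)$, and
\begin{equation}\label{eq:hilbert}
\norm{\nu}_{H^{-\sigma}}\lesssim\varepsilon_\sigma(n).
\end{equation}
In case (iv), $\Sigma(t)\lesssim\exp(-c_0t^{1/(k+1)})\leq\exp(-10bm^{1/k})$ and $e^{-n}\leq\exp(-10bm^{1/k})$. As $5t/m=5bm^{1/k}$, we obtain
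\begin{equation}\label{eq:hilbert_analytic}
\norm{\nu}_{H^{-\sigma}}\lesssim\exp(-c_1n^{1/k})
\end{equation}
for some $c_1>0$. The finitely many exceptional $n$ are absorbed in the constants, because $\CC$ is bounded.

By \eqref{eq:sobolev} and the Cauchy--Schwarz inequality, any set $S\subset\mathcal{W}_j$ with $|S|\lesssim2^{jk'}$ satisfies
\begin{equation}\label{eq:sparse}
\sum_{\psi\in S}|\langle\nu,\psi\rangle|\lesssim2^{j(\sigma-(d-k')/2)}\norm{\nu}_{H^{-\sigma}}.
\end{equation}

2. \emph{Cases (i)--(iii).} In case (i), read $k=d$ and $a=0$ in this step; in case (ii), read $a=0$. Let $h:=n^{-1/k}$. The vector $T_j\nu$ has $\lesssim2^{jk}$ nonzero entries. By \eqref{eq:hilbert} and \eqref{eq:sparse},
\begin{equation}\label{eq:level}
2^{-jr}|T_j\nu|_1\lesssim(2^jh)^{\rho-r}h^{r+a}
\end{equation}
for each rational $\rho>\max\{1,k/2\}$. If $a=0$, this also holds for $\rho=0$, by \eqref{eq:dual}. In each case there are thus admissible values $\rho_-<r<\rho_+$. Use $\rho_+$ when $2^jh\leq1$ and $\rho_-$ when $2^jh>1$. Both sums are geometric, and \eqref{eq:dual} gives $\norm{\nu}_{-r}\lesssim h^{r+a}$.

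3. \emph{Case (iv).} Choose a rational $\sigma>\max\{r,d/2+1\}$ and define $h$ by $h^\sigma=\exp(-c_1n^{1/k})$. By \eqref{eq:dual}, \eqref{eq:hilbert_analytic} and \eqref{eq:sparse} with $k'=d$, we have $|T_j\nu|_1\lesssim\min\{1,(2^jh)^\sigma\}$. Summation gives $\norm{\nu}_{-r}\lesssim h^r$.

4. \emph{Case (v).} Let $h_1:=n^{-1/d}$ and $h_2:=n^{-1/(d-1)}$. Let $E$ be the union of the boundaries of the $2L$ chart images occurring in $\mu$ and $\mu'$. Write $|T_j\nu|_1=u_j+u_j'$, where $u_j'$ collects the wavelets whose supports meet $E$.

On the support of any other wavelet, $\nu$ has a density with bounded $\Lambda^\alpha$ norm. Vanishing moments bound the coefficient by a constant times $2^{-j(d+\alpha)}$, so $u_j\lesssim2^{-j\alpha}$. Choose a rational $\sigma>\max\{r,d/2\}$ so large that $\frac{\sigma-1/2+\beta}{d-1}\geq\frac{\sigma+\alpha}{d}$. Then \eqref{eq:hilbert} and \eqref{eq:sparse} with $k'=d$ give $u_j\lesssim(2^jh_1)^\sigma h_1^\alpha$. Splitting the sum at $2^jh_1=1$, we find
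\begin{equation}
\sum_j2^{-jr}u_j\lesssim h_1^{r+\alpha}.
\end{equation}

Only $\lesssim2^{j(d-1)}$ supports of level $j$ meet $E$. Let $\rho>(d-1)/2$ be rational with $|\rho-r|\leq1/2$. Taking $\sigma=\rho+1/2$ and $k'=d-1$ gives
\begin{equation}
u_j'\lesssim2^{j\rho}\big(h_1^{\rho+1/2+\alpha}+h_2^{\rho+\beta}\big).
\end{equation}
We have $h_1^{\rho-r+1/2}\leq h_2^{\rho-r}$. For $\rho\leq r$ the left side is at most $1$ and the right side is at least $1$. For $\rho>r$ it follows from $h_2\geq h_1^2$ and $2(\rho-r)\leq\rho-r+1/2$. Therefore
\begin{equation}
2^{-jr}u_j'\lesssim(2^jh_2)^{\rho-r}\big(h_1^{r+\alpha}+h_2^{r+\beta}\big).
\end{equation}
Since $r>(d-1)/2$, there are admissible values of $\rho$ on both sides of $r$. Summing as in Step 2 completes the proof of \eqref{eq:twopoint}.

5. Estimate \eqref{eq:main} follows from \eqref{eq:twopoint}, applied to both components, and the convexity noted after \eqref{eq:decoder}. By case (i), a measure that annihilates every $\phi_m$ is zero. The span is therefore dense, by the Hahn--Banach theorem. Finally, for distinct points $x_1,\dots,x_n$, the rows of $(\phi_m(x_i))_{m,i\leq n}$ are independent Gaussian vectors, nondegenerate by \eqref{eq:variance}. This matrix is almost surely invertible, which proves linear independence.
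\end{proof}

Thus $\{\phi_m\}$ is an approximating sequence of bases in the sense of \cite{hjz}. Every range in the table contains the range $r>d/2$ of \cite[Corollary 1]{hjz}. Case (i) covers all the compact sets considered there and matches the Jackson rate; the gains over that rate are in (ii)--(v).

\begin{corollary}[super-algebraic convergence in a fixed norm]
Let $r>0$. Suppose that for each integer $a$ the set $K$ lies in some $X_k[\PP_k^a(L_a)]$. Then the error in \eqref{eq:main} is $\mathcal{O}(N^{-t})$ for every $t>0$.
\end{corollary}

\begin{proof}
Fix a rational $\rho>\max\{r,1,k/2\}$. By \eqref{eq:dual} and \eqref{eq:level}, $|T_j\nu|_1\lesssim\min\{1,2^{j\rho}n^{-(\rho+a)/k}\}$. Summation gives $\norm{\nu}_{-r}\lesssim n^{-r(\rho+a)/(k\rho)}$, and $a$ is arbitrary.
\end{proof}

\begin{remark}
Rationality of $a,\alpha,\beta$ serves only to make the list of classes countable. Any prescribed countable set of real exponents may be added without changing the distribution of the encoder.
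\end{remark}

\begin{remark}
Exponential precision is not needed for the algebraic rates. Their proofs use only $G(\nu)\lesssim\varepsilon_\sigma(n)$ for at most three values of $\sigma$. In case (iii), choosing $\rho_+$ close to $r$ shows that the tolerance $2e^{-n}$ in \eqref{eq:twopoint} can be replaced by $N^{-\delta}R(N)$, for any fixed $\delta>0$.
\end{remark}

\subsection{Optimality}

Call an encoder \emph{weakly continuous} if it is continuous under weak-$*$ convergence of the two measures. Every MFE has this property. Some continuity is necessary for a lower bound, since one real number could otherwise store the entire input. We use the Borsuk--Ulam method of \cite{dhm} in the following standard form.

\begin{property}\label{prop:borsuk}
Let $P\geq2N$ and let $\Theta:[-1,1]^P\to\R^N$ be continuous. Then there is $\theta$ with $\Theta(\theta)=\Theta(-\theta)$ that has at least $P/2$ entries equal to $\pm1$.
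\end{property}

\begin{proof}
The vectors $(q(1),\dots,q(P))$, where $q$ is a polynomial of degree at most $N$, form a space of dimension $N+1$. A vector $z$ on its unit sphere has at most $N$ zero entries. By compactness, the $(N+1)$-st smallest of the numbers $|z_i|$ is at least some $c>0$ on the whole sphere. Let $\theta(z)$ be $z/c$ with each entry clipped to $[-1,1]$. This map is odd and continuous, and $\theta(z)$ has at least $P-N$ entries equal to $\pm1$. Apply the Borsuk--Ulam theorem to $z\mapsto\Theta(\theta(z))$.
\end{proof}

\begin{theorem}[lower bounds]\label{thm:lower}
Let $\CC$ be any class in Theorem \ref{thm:main}, with $L$ sufficiently large, and let $r>0$. For every weakly continuous $\Phi:X_k[\CC]\to\R^N$ and every map $\Psi:\R^N\to(C^r(V))'\times(C^r(V))'$,
\begin{equation}
\sup_{v\in X_k[\CC]}\norm{\Psi(\Phi(v))-v}_{-r}\gtrsim R(N),
\end{equation}
with a possibly different constant $c$ in case (iv). For $k<d$, the bound in case (iii) holds already for functions on one flat cube, and also for varying manifolds with $f_M=0$.
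\end{theorem}

\begin{proof}
If two inputs have the same code, then the error on one of them is at least half their distance. We construct such pairs.

For $1\leq\ell\leq d$, let $p:=\lceil(2N)^{1/\ell}\rceil$ and $h:=1/p$. Divide $Q_\ell$ into $P=p^\ell$ cells $x_i+hQ_\ell$. Fix $\zeta\in C_c^\infty((0,1)^\ell)$ with $0\leq\zeta\leq1$ and $\zeta=1$ on $[\frac14,\frac34]^\ell$. For $\theta\in[-1,1]^P$ put
\begin{equation}
\zeta_\theta(x):=\sum_i\theta_i\zeta\big((x-x_i)/h\big),
\end{equation}
and regard it also as a function of the first $\ell$ variables on $V$. Its norms in $C^b$ and $\Lambda^b$ are $\lesssim h^{-b}$. In Steps 1--4 we define a weakly continuous family $v_\theta$ in the class and apply Property \ref{prop:borsuk} to $\theta\mapsto\Phi(v_\theta)$. The resulting $\theta$ satisfies $\int\zeta_\theta^2\geq2^{-\ell-1}$.

1. \emph{Functions on a flat cube.} Take $\ell=k$, $M=Q_k\times\{0\}$ and $f_M=h^a\zeta_\theta$. Testing with $\zeta_\theta$ gives $\norm{v_\theta-v_{-\theta}}_{-r}\gtrsim h^{r+a}$. This proves (ii) and (iii). With $k=d$ and $a=\alpha$, it gives the first term in (v).

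2. \emph{Varying manifolds.} Let $\ell=k<d$, $f_M=0$ and
\begin{equation}
M_\theta:=\big\{\big(x,\tfrac12+\tfrac14h^{a+1}\zeta_\theta(x),0\big):x\in Q_k\big\}.
\end{equation}
Fix $\eta\in C_c^\infty(\R)$ with $\eta(s)=s$ on $[-1,1]$. The test function $h\,\zeta_\theta\,\eta((x_{k+1}-\frac12)/h)$ has $C^r$ norm $\lesssim h^{1-r}$. Its integral against $M_\theta-M_{-\theta}$ is at least $\frac12h^{a+1}\int\zeta_\theta^2$. The distance is again $\gtrsim h^{r+a}$.

3. \emph{Varying domains.} Let $\ell=d-1$, $f_M=0$ and $M_\theta:=\{x\in V:x_d\leq\frac12+\frac14h^\beta\zeta_\theta\}$. Rescaling the last coordinate gives an admissible chart. Since $\langle M_\theta-M_{-\theta},\zeta_\theta\rangle=\frac12h^\beta\int\zeta_\theta^2$, the distance is $\gtrsim h^{r+\beta}$. This is the second term in (v).

4. \emph{Bounded sets.} Let $\ell=d$. Let $M$ consist of one axis-parallel $k$-cube of side $h^{d+1}/2$ centered in each cell, and let $f_M=\theta_i/\HH^k(M)$ on the $i$-th cube. Both measures have norm at most $1$, and $\langle f_M,\zeta_\theta\rangle\geq1/2$. The distance is $\gtrsim h^r$, which proves (i).

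5. \emph{Analytic functions.} Let $\ell=k$ and $M=Q_k\times\{0\}$. Consider the span of the functions $\prod_{i\leq k}\cos(\pi\xi_ix_i)$ with integers $0\leq\xi_i<p$. By orthogonality, there is $C_0$ such that every $f$ in this span has both its $C^r$ norm and its supremum on the complex $1/L$-neighborhood of $Q_k$ bounded by $e^{C_0p}\norm{f}_{L^2}$. The sphere $\norm{f}_{L^2}=e^{-C_0p}$ thus lies in the class, and it has dimension at least $N$. By the Borsuk--Ulam theorem, some $(M,f)$ and $(M,-f)$ share a code. Testing with $f$ shows that their distance is at least $2e^{-2C_0p}$. This proves (iv).
\end{proof}

Steps 1 and 2 show that both entries of $a=\min\{\alpha,\beta-1\}$ are sharp when $k<d$. We next show that the changes of basis and of decoder are both needed.

\begin{corollary}[Legendre bases and linear decoders]\label{cor:barrier}
Let $L$ be sufficiently large. With any decoder, the Legendre MFE of length $N=2n^d$ has worst-case error $\gtrsim N^{-(r+a)/d}$ on $X_k[\PP_k^a(L)]$, $0\leq a<\infty$. With any encoder into $\R^N$, a linear decoder has worst-case error $\gtrsim N^{-r/d}$ on $X_k[\PP_k^0(L)]$.
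\end{corollary}

\begin{proof}
On $Q_k\times\{0\}$, the $n^d$ Legendre products span a space of dimension $n^k$. Step 1 above therefore applies with $n^k$ in place of $N$, which proves the first claim.

For the second, the reconstructions of $f_M$ lie in a subspace $W\subset(C^r(V))'$ of dimension at most $N$. Take $\ell=d$ and apply Property \ref{prop:borsuk} to the pairings of $\zeta_\theta$ with a basis of $W$. These are linear in $\theta$, so we obtain $\zeta_\theta$ annihilated by $W$ with $\int_V\zeta_\theta^2\gtrsim1$. By Fubini's theorem, some slice $M=Q_k\times\{z\}$ has $\int_M\zeta_\theta^2\,d\HH^k\gtrsim1$. Testing with $\zeta_\theta$ shows that $f_M:=\zeta_\theta|_M$ has distance $\gtrsim h^r$ from $W$.
\end{proof}

\section{Randomized MFE for Operator Learning}\label{sec:operator}

From here on, fix a realization for which Theorem \ref{thm:main} holds. The approximation theorem \cite[Theorem 2]{hjz} does not say how long the code must be. Estimate \eqref{eq:twopoint} answers this.

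\begin{theorem}\label{thm:operator}
Let $\CC$, $r$, $R$, $C$ and $K$ be as in Theorem \ref{thm:main}, and let $Y$ be a Banach space. Suppose that $\mathcal{G}:K\to Y$ satisfies $\norm{\mathcal{G}(v)-\mathcal{G}(v')}_Y\leq\varpi(\norm{v-v'}_{-r})$ with $\varpi$ nondecreasing. Then for every $n$ there are an integer $p$, a continuous map $\tilde{\mathcal{G}}:\R^N\to\R^p$ and a linear map $u:\R^p\to Y$ such that
\begin{equation}
\sup_{v\in K}\norm{\mathcal{G}(v)-u\circ\tilde{\mathcal{G}}(\Phi_n(v))}_Y\leq\varpi(2CR(N)).
\end{equation}
\end{theorem}

\begin{proof}
In the notation of \eqref{eq:decoder}, take $\tilde{\mathcal{G}}:=(\lambda_1,\dots,\lambda_p)$ and $u(z):=\sum_iz_i\mathcal{G}(v_i)$. For $v\in K$, the weights $\lambda_i(\Phi_n(v))$ are nonnegative and sum to one. By \eqref{eq:twopoint}, a weight vanishes unless $\norm{v-v_i}_{-r}\leq2CR(N)$.
\end{proof}

If $K$ is compact in $X_k$, the norms $\norm{\cdot}$ and $\norm{\cdot}_{-r}$ induce the same topology on it. Every continuous $\mathcal{G}$ then has such a modulus with $\varpi(0+)=0$. For a H\"older modulus and piecewise analytic inputs, accuracy $\epsilon$ needs a code of length only $\mathcal{O}(\log^k(1/\epsilon))$. We make no claim about the size of $p$.

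\section{Further Developments}\label{sec:further}

\subsection{Recovering the Manifold}

Zhu and Jin \cite{zhujin} point out that a dual-norm bound does not by itself return a manifold. We may replace \eqref{eq:decoder} by the rule that selects the $v_i$ with the nearest code. This rule is discontinuous, but it returns an element of $K$ and obeys the same bound \eqref{eq:main}. We now estimate its error in the Hausdorff distance $d_H$.

Suppose first that $M$ and $M'$ are unions of chart images. Then $\HH^k(M\cap B(z,s))\gtrsim s^k$ for $z\in M$ and $s\leq\sqrt d$, and likewise for $M'$. If $z\in M$ has distance $s>0$ from $M'$, a bump function supported in $B(z,s)$ gives $s^k\lesssim s^{-r}\norm{M-M'}_{-r}$. Hence
\begin{equation}
d_H(M,M')\lesssim\norm{M-M'}_{-r}^{1/(r+k)}.
\end{equation}
The Hausdorff error therefore decays faster than any power of $N$ for piecewise $C^\infty$ manifolds, and is $\mathcal{O}(\exp(-cN^{1/k}))$ for piecewise analytic ones.

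For closed manifolds of finite smoothness, we can also identify the exponent. Let $k<d$ and $\beta\geq1$. Let $\mathcal{S}$ be the set of $M\in\mathcal{M}_k$ with the following property. For each $z\in M$ there are orthonormal coordinates $(x,y)\in\R^k\times\R^{d-k}$ centered at $z$ in which $M$ coincides, inside $B(z,1/L)$, with the graph of a function $g$ satisfying $\norm{g}_{\Lambda^\beta(\R^k)}\leq L$.

\begin{theorem}\label{thm:hausdorff}
Let $\delta>0$. If $M,M'\in\mathcal{S}$ and $\max_{m\leq n}|\langle M-M',\phi_m\rangle|\leq2e^{-n}$, then
\begin{equation}
d_H(M,M')\leq C_\delta N^{-\beta/k+\delta}.
\end{equation}
\end{theorem}

The proof locates a support by integrating squares of polynomials, an idea familiar from Christoffel function methods \cite{ppl}. Related interpolation inequalities between dual H\"older norms appear in \cite{steph}.

\begin{proof}
We claim that for every integer $r\geq1$ and all $M,M'\in\mathcal{S}$,
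\begin{equation}\label{eq:interpolation}
d_H(M,M')\lesssim\norm{M-M'}_{-r}^{\beta/(r+k+2\beta)}.
\end{equation}
Define $h$ by $h^{r+k+2\beta}=\norm{M-M'}_{-r}$. We may assume that $h$ is positive and small. Let $z\in M'$. Choose a smooth $\chi$ with $0\leq\chi\leq1$, equal to $1$ on $B(z,h)$, supported in $B(z,2h)$, and with $\norm{\chi}_{C^r}\lesssim h^{-r}$. Every polynomial $q$ of bounded degree with bounded coefficients satisfies
\begin{equation}\label{eq:local}
|\langle M-M',\chi q\rangle|\lesssim h^{k+2\beta}.
\end{equation}
Since $\langle M',\chi\rangle\gtrsim h^k$, the choice $q=1$ shows that $M$ contains a point $z_0\in B(z,2h)$.

Write $M$ as the graph of $g$ in coordinates centered at $z_0$. Let $\tilde g$ be the Taylor polynomial of $g$ at $0$ of degree $\lceil\beta\rceil-1$, and set $A(x,y):=y-\tilde g(x)$. Then $|A|\lesssim h^\beta$ on $M\cap B(z,2h)$, a set of measure $\lesssim h^k$. Taking $q=|A|^2$ in \eqref{eq:local} gives
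\begin{equation}
\int_{M'\cap B(z,h)}|A|^2\,d\HH^k\lesssim h^{k+2\beta}.
\end{equation}

Compose $A$ with the graph parametrization of $M'$ centered at $z$. The result has bounded $\Lambda^\beta$ norm on the unit ball, and mean square $\lesssim h^{2\beta}$ on a ball of radius $\asymp h$ about the origin. On that ball it differs from its Taylor polynomial by $\mathcal{O}(h^\beta)$. After rescaling, equivalence of norms on polynomials of fixed degree yields $|A(z)|\lesssim h^\beta$. If $z=(x,y)$ in the coordinates at $z_0$, then $(x,g(x))\in M$ and $|y-g(x)|\lesssim h^\beta$. Exchanging $M$ and $M'$ proves \eqref{eq:interpolation}.

Each member of $\mathcal{S}$ is covered by a bounded number of graph patches, so $\mathcal{S}\subset\PP_k^0(L')$ for some $L'$. Case (ii) of Theorem \ref{thm:main} and \eqref{eq:interpolation} give the exponent $\frac\beta k\cdot\frac{r}{r+k+2\beta}$. It remains to take $r$ large.
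\end{proof}

For large $L$, the exponent $\beta/k$ cannot be exceeded. Bend a flat piece of a fixed smooth closed manifold by a rescaled copy of $h^\beta\zeta_\theta$. For any weakly continuous encoder, Property \ref{prop:borsuk} then gives two members of $\mathcal{S}$ with the same code at Hausdorff distance $\gtrsim N^{-\beta/k}$. Inequality \eqref{eq:interpolation} also applies to the original Legendre encoder. Combined with the estimate in \cite{hjz}, whose proof uses only bounded mass, it shows that members of $\mathcal{S}$ with the same $n^d$ Legendre moments are at Hausdorff distance $\mathcal{O}(n^{-\beta+\delta})$.

\subsection{Polynomial Bases}

The basis functions can be made polynomials. For each $n$, choose linearly independent polynomials $\phi_{n,1},\dots,\phi_{n,n}$ with $\norm{\phi_{n,m}-\phi_m}_{C(V)}\leq e^{-2n}$. Fix a class and let $n$ be large. If two of its members have new codes within $e^{-n}$, then their old codes are within $2e^{-n}$. Thus \eqref{eq:twopoint} applies, and \eqref{eq:main} holds for the polynomial MFE. In other words, all the rates of Theorem \ref{thm:main} are attained by a fixed linear compression of a sufficiently long Legendre code.

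\section{Conclusions}\label{sec:conclusions}

A single linear encoder of the form introduced in \cite{hjz} is optimal for Lipschitz, piecewise smooth and piecewise analytic manifold functions, and for functions on varying domains. For $k<d$, its rates are set by the intrinsic dimension and the smoothness of the data, and the ambient dimension enters only the constants.

These results concern the length of the code. Unlike the linear decoder of \cite{hjz}, ours depends on the set of admissible inputs, and we give no efficient algorithm for evaluating it. We also have not determined the sharp rate for $\PP_k^a(L)$ when $0<a<\infty$ and $r\leq\max\{1,k/2\}$, or for domains when $r\leq(d-1)/2$. Whether the loss $N^\delta$ in Theorem \ref{thm:hausdorff} can be removed for this encoder is open as well.

\end{document}
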